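# Recovery under Minimal Gaussian Constraint Violation Probability: A Numerical Radius Threshold for Linear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control with constraint violation probability minimization acts as a robust controller on a safe set. Outside this set, it maximizes a Gaussian estimate of the probability that all predicted states are safe. We ask whether this brings the state back, for stable linear plants with bounded inputs and truncated Gaussian disturbances. If the estimate keeps the temporal correlation of the prediction errors, the answer is governed by the numerical radius $\omega$ of the noise-normalized system matrix. For $\omega<1$, an invertible system matrix and small noise, the state returns almost surely, for every input matrix and every horizon. For $\omega>1$, two copies of the plant with four suitably chosen shared inputs can be held outside the constraints forever, for every horizon, provided the system matrix is invertible and its minimal polynomial has degree at least three. With independent steady-state prediction errors, as in the existing formulation, every stable plant recovers at a geometric rate once the noise is small enough for the given horizon.

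## I. Introduction

A controller for a safety-critical system has two tasks. It must keep the state safe while the disturbances behave as modeled, and it must restore safety after an event that the model did not cover. Robust Model Predictive Control (MPC) solves the first task but may become infeasible when the second arises.

MPC with constraint violation probability minimization (CVPM), as formulated by Fink, Brüdigam, Wollherr, and Leibold [1], addresses both. In the *safe case*, some input sequence satisfies the constraints robustly, and robust MPC is applied. In the *probabilistic case*, the controller minimizes the probability that a predicted state lies outside the safe set.

To evaluate this probability, [1] gives the predicted states a block-diagonal covariance with the steady-state covariance in each block. The actual prediction errors start at zero and are correlated in time, and their covariance is easy to compute. Using it looks like a free improvement. We show that it can destroy the return to the safe case, and we identify the threshold at which this becomes possible.

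### A. Related Work

CVPM was introduced in [2] for a norm constraint on the first predicted step and extended to several steps in [3]. General linear constraints are treated in [1]. The stability theorem there concerns a quadratic surrogate with a modified terminal weight. The minimizer of the probability itself is studied only by simulation.

Stochastic reachability maximizes safety probabilities over feedback policies [4], recently in combination with MPC [5]. A trajectory counts as lost at its first violation, so recovery is not part of the objective. Recovery can be assigned to a separate hitting-time problem [6], or infeasibility can be avoided by relaxing the constraints [7]. Convergence of stochastic MPC to a terminal set is proved in [8] from an input-to-state Lyapunov function. No such function is assumed here, but we use a similar argument with runs of small disturbances.

Several familiar ideas enter our analysis. Conditioning on success makes a planner optimistic about the noise, as in risk-seeking control [9] and control as inference [10]. One-step regulators fail on nonminimum-phase plants [11]. Controllers built from projections can be analyzed as Lur'e systems [12], and our convergence estimate is of circle-criterion type. For the block-diagonal model we adapt Grüne's estimate for MPC without terminal conditions [13].

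To our knowledge, none of these works decides whether minimizing the multi-step violation probability leads back to the safe set.

### B. Contribution and Structure

We consider stable plants with bounded inputs and truncated Gaussian disturbances, and we assume that the Gaussian probability is optimized exactly.

With correlated predictions and a bounded target set, the optimizer is a one-step distance minimizer up to an error that does not depend on the horizon (Lemma 2). For small noise, it recovers if $\omega<1$ (Theorem 1). If $\omega>1$, suitable actuators on two copies of the plant produce permanent constraint violation (Theorem 2). For the target set of [1], this converse requires an invertible system matrix whose minimal polynomial has degree at least three. In contrast, the block-diagonal model recovers for every stable plant at small noise, without a terminal weight (Theorem 3).

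Section II states the problem, and Section III describes the optimizer. Section IV contains the closed-loop results and Section V an example. Sections VI and VII discuss and conclude. The longer proofs are in the appendices.

### C. Notation

Sums of sets are Minkowski sums, and polytopes are compact. Sequences over the horizon are underlined. The closed ball of radius $s$ about the origin is $\mathbb B_s$, and $\gamma$ is the standard Gaussian measure. For a complex vector $\nu$, the conjugate transpose is $\nu^{\mathsf H}$.

## II. Problem Setup

### A. System Dynamics

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U, \tag{1}$$
where $\mathcal U$ is a polytope containing the origin. The nonsingular disturbance matrix of [1] is absorbed into $w_t$.

**Assumption 1.** All eigenvalues of $A$ lie in the open unit disk. The $w_t$ are independent. Their law is $\mathcal N(0,\Sigma)$, $\Sigma\succ0$, conditioned on a polytope $\mathcal W$ with the origin in its interior.

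### B. Model Predictive Control

**Assumption 2.** The constraint set $\mathcal X$ and the terminal set $\mathcal X_{\rm f}\subseteq\mathcal X$ are nonempty polytopes with $A\mathcal X_{\rm f}+\mathcal W\subseteq\mathcal X_{\rm f}$.

This implies $0\in\mathcal X_{\rm f}$. A related controlled invariance condition is used in [1].

For a horizon $N\ge1$, the *safe set* $\mathcal S$ consists of the states from which some $\underline u\in\mathcal U^N$ yields $(x_1,\dots,x_N)\in\mathcal X^{N-1}\times\mathcal X_{\rm f}$ for all disturbances in $\mathcal W$. It is closed and convex. Shifting such a sequence and appending a zero input shows that the next state lies in $\mathcal S\cap\mathcal X$. Hence the safe case, once entered, is never left.

**Definition 1 (Target).** A target is a nonempty closed convex set $\mathcal K\subseteq\mathcal S$ such that every $\xi\in\mathcal K$ admits $u\in\mathcal U$ with $A\xi+Bu+\mathcal W\subseteq\mathcal K$.

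The sets $\mathcal S$, $\mathcal S\cap\mathcal X$, and $\mathcal X_{\rm f}$ are targets. The choice in [1] is $\mathcal K=\mathcal S$.

The nominal predictions are $m_0=x$ and $m_{k+1}=Am_k+Bu_k$. For $x\notin\mathcal S$, the controller maximizes
$$P(x,\underline u)=\Pr\big(m_k+e_k\in\mathcal K\text{ for }k=1,\dots,N\big) \tag{2}$$
over $\mathcal U^N$ and applies the first input $u_0^*$. Ties are broken by any measurable rule. As in [1], the errors $e_k$ are untruncated Gaussians, so $P$ is positive and continuous. We compare two models for them.

**Definition 2 (Correlated Model).** The errors satisfy $e_0=0$ and $e_{k+1}=Ae_k+v_k$, with independent $v_k\sim\mathcal N(0,\Sigma)$.

**Definition 3 (Decoupled Model [1]).** The errors are independent with law $\mathcal N(0,\Sigma_x)$, where $\Sigma_x=A\Sigma_xA^\top+\Sigma$.

Lengths are measured in standard deviations: $|x|^2=x^\top\Sigma^{-1}x$ in the correlated model and $|x|^2=x^\top\Sigma_x^{-1}x$ in the decoupled model. All proofs use coordinates in which this norm is Euclidean. In this norm:

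- $d(x)$ is the distance from $x$ to $\mathcal K$, and $\Pi x$ is the nearest point of $\mathcal K$;
- $D$ is the diameter of $\mathcal K$;
- $\rho$ is the largest radius with $\mathbb B_\rho\subseteq\mathcal W$.

### C. Problem Statement

**Problem 1.** Let $\tau=\inf\{t\ge0:x_t\in\mathcal S\}$ be the recovery time. Determine the plants $(A,\Sigma)$ for which $\tau$ is almost surely finite at small noise, whatever the input matrix, the constraints, the horizon, and the initial state.

## III. Method

We compare the correlated optimizer with a one-step controller. With $y_0=x$, the probability (2) is
$$P(x,\underline u)=(2\pi)^{-nN/2}\int_{\mathcal K^N}\exp\Big(-\frac12\sum_{k=0}^{N-1}|y_{k+1}-Ay_k-Bu_k|^2\Big)\,d\underline y. \tag{3}$$
The current state appears only in the first term of the sum.

**Lemma 1.** Consider the correlated model with a bounded target, and let $\underline u^*$ be optimal. There is $\xi\in\mathcal K$ such that $u_0^*$ minimizes $|Ax+Bu-\xi|$ over $\mathcal U$. If $\mathcal K^N$ in (3) is replaced by $\mathcal X^{N-1}\times\mathcal X_{\rm f}$, the same holds with $\xi\in\mathcal X$.

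*Proof.* Let $\xi$ be the mean of $y_1$ under the normalized integrand of (3) at $\underline u^*$. It lies in the stated set by convexity. Differentiation gives $\nabla_{u_0}\log P=B^\top(\xi-Ax-Bu_0^*)$. Hence $\langle Ax+Bu_0^*-\xi,B(u-u_0^*)\rangle\ge0$ for all $u\in\mathcal U$. This is the optimality condition of the convex one-step problem. ∎

The next lemma removes the unknown point $\xi$. Define
$$\Delta(D)=1+\sqrt{M(2n+1+\log M)},\qquad M=\lceil D\rceil .$$

**Lemma 2.** In the correlated model with a bounded target, for every $x$ and every horizon $N$,
$$d(Ax+Bu_0^*)\le\min_{u\in\mathcal U}d(Ax+Bu)+\Delta(D).$$

*Proof.* See Appendix A. ∎

For fixed $n$, the error is of order $\sqrt{D\log D}$. It is therefore negligible on the scale of the target when the noise is small, however long the horizon is.

## IV. Properties

Let $\hat A=\Sigma^{-1/2}A\Sigma^{1/2}$. Its numerical radius is
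$$\omega=\max\{|\nu^{\mathsf H}\hat A\nu|:\ \nu\in\mathbb C^n,\ \nu^{\mathsf H}\nu=1\}.$$
It lies between the spectral radius and the norm of $\hat A$. It does not change when $\Sigma$ is multiplied by a scalar.

### A. Recovery with Correlated Predictions

**Theorem 1.** Let Assumptions 1 and 2 hold, use the correlated model, and let $\omega<1$. There are $C>0$ and $\theta\in(0,1)$, depending only on $\omega$, such that the following holds for every target and every $x_0$.

(a) If $\rho^2\ge C(n+\log N)$, then
$$\Pr(\tau>t)\le C\Big(1+\frac{d(x_0)^2}{\rho^2}\Big)\theta^t\qquad\text{for all }t\ge0. \tag{4}$$

(b) If $\mathcal K$ is bounded and $\rho\ge C\Delta(D)$, then $\tau<\infty$ almost surely, with no condition on $N$.

*Proof.* See Appendix B. ∎

### B. Loss of Recovery

By *two copies* of the plant we mean the system matrix $\operatorname{diag}(A,A)$ with covariance $\operatorname{diag}(\Sigma,\Sigma)$. This pair has the same $\omega$.

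**Theorem 2.** Let $A$ be stable, let $\omega>1$, and use the correlated model on two copies of the plant. Consider either of the following cases.

(a) The target is any $\mathcal K\subseteq\mathcal X$.

(b) The target is $\mathcal K=\mathcal S$, the matrix $A$ is invertible, and its minimal polynomial has degree at least three.

There are an input matrix $B$, with two columns in (a) and four in (b), and a polytope $\mathcal U_0\ni0$ with the following property. For all $\mathcal W,\mathcal X_{\rm f},\mathcal X$ satisfying Assumptions 1 and 2, there are $c,R_0>0$ such that, if $\mathcal U=R\,\mathcal U_0$ with $R\ge R_0$, then
$$x_t\notin\mathcal S\quad\text{and}\quad\operatorname{dist}(x_t,\mathcal X)\ge cR\qquad\text{for all }t\ge0. \tag{5}$$
This holds for every $x_0$ in some ball of radius $cR$, every horizon, and every disturbance sequence in $\mathcal W$.

The same ball and constants work for the covariance $\sigma^2\Sigma$, $0<\sigma\le1$, with lengths still measured by $\Sigma$. If $|\nu^\top\hat A\nu|>1$ for a real $\nu$ with $\nu^\top\nu=1$, then one copy and half as many inputs suffice.

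*Proof.* See Appendix C. ∎

In these systems, more input authority produces a larger permanent violation. With the input switched off, the distance to $\mathcal X_{\rm f}$ would decay exponentially.

**Corollary 1.** Let $A$ be stable and invertible, with minimal polynomial of degree at least three, and let $\omega\ne1$. Use the correlated model with $\mathcal K=\mathcal S$ on two copies of the plant $(A,\sigma^2\Sigma)$. The following are equivalent.

1. $\omega<1$.
2. For all admissible $B,\mathcal U,\mathcal W,\mathcal X_{\rm f},\mathcal X$, there is $\sigma_0>0$ such that $\tau<\infty$ almost surely for all $\sigma\le\sigma_0$, all $N$, and all $x_0$.

*Proof.* Every $x\in\mathcal S$ has a nominal successor in $\mathcal X$. By invertibility, $\mathcal S$ is bounded uniformly in $N$. As $\sigma\to0$, the radius $\rho$ grows like $1/\sigma$, whereas $\Delta(D)=O(\sqrt{\sigma^{-1}\log(1/\sigma)})$. Thus Theorem 1(b) applies if $\omega<1$. If $\omega>1$, Theorem 2(b) contradicts statement 2. ∎

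### C. Recovery with Decoupled Predictions

Since $A\Sigma_xA^\top\prec\Sigma_x$, the number $\alpha=\|\Sigma_x^{-1/2}A\Sigma_x^{1/2}\|_2$ is less than one for every stable plant.

**Theorem 3.** Let Assumptions 1 and 2 hold, and use the decoupled model. There are $C>0$ and $\theta\in(0,1)$, depending only on $\alpha$, such that $\rho^2\ge C(n+\log N)$ implies (4) for every target and every $x_0$.

*Proof.* See Appendix D. ∎

## V. Numerical Example

The following example shows that the failure already occurs with two states and one input. It can be checked by hand.

### A. Setup

Let
$$A=\begin{bmatrix}0.9&0.3\\0&0.9\end{bmatrix},\qquad B=\begin{bmatrix}1\\-1\end{bmatrix},\qquad\Sigma=\sigma^2I,$$
with $\mathcal U=[-1,1]$, $\mathcal W=[-0.01,0.01]^2$, and $\mathcal X=\mathcal X_{\rm f}=[-4,4]\times[-1,1]$. Assumptions 1 and 2 hold, and $\omega=1.05$. Since $\|A^N\|_\infty<2$, we also have $A\mathcal X_{\rm f}+A^N\mathcal W\subseteq\mathcal X_{\rm f}$, so the terminal condition of [1] holds as well.

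### B. Comparison of the Prediction Models

The point $\bar x=(-20,-10)^\top$ satisfies $\bar x=A\bar x+B$ and $B^\top\bar x=-10$. The box $\mathcal E=[-0.4,0.4]\times[-0.1,0.1]$ satisfies $A\mathcal E+\mathcal W\subseteq\mathcal E$.

We have $\mathcal S\subseteq A^{-1}(\mathcal X-B\mathcal U)$ and $B^\top A^{-1}=(30,-40)/27$. Hence $|B^\top\xi|\le230/27<9$ for all $\xi\in\mathcal S\cup\mathcal X$. In particular, $\bar x+\mathcal E$ is disjoint from $\mathcal S\cup\mathcal X$. For such $\xi$, for $x\in\bar x+\mathcal E$, and for $u\in\mathcal U$,
$$B^\top(Ax+Bu-\xi)\le-10+0.5+9<0 .$$
By Lemma 1, the correlated controller applies $u=1$, so the state remains in $\bar x+\mathcal E$ forever. This holds for every $\sigma>0$, every horizon, and every target. It also holds if the probability of $\mathcal X^{N-1}\times\mathcal X_{\rm f}$ is maximized instead.

By Theorem 3, for any given horizon and small $\sigma$, the decoupled controller recovers from the same states.

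## VI. Discussion

Under the correlated model, every successful prediction is back in the target after one step, if necessary by an extremely unlikely disturbance. The later predictions start from there and carry no information about how far away the plant really is. When no input constraint is active, Lemma 1 describes a one-step regulator for the output $B^\top\Sigma^{-1}x$. In the example, this output has a zero at $1.05$, which links the failure to minimum variance control [11].

Under the decoupled model, a favorable error does not carry over to the next step. Every nominal prediction is then penalized for its own distance to the target. The block-diagonal steady-state covariance of [1] is therefore more than a computational convenience.

Values $\omega>1$ occur in practice. For the converter of [1], normalizing by its disturbance matrix $G$ gives
$$G^{-1}AG\approx\begin{bmatrix}0.98&-0.19\\0.019&0.93\end{bmatrix},$$
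and $\nu=(0.8,-0.6)^\top$ shows $\omega>1.04$. We do not claim a failure for the input matrix used there. The threshold concerns guarantees that hold for all actuators.

Some hypothesis on $A$ is needed in Theorem 2(b). Membership of $x$ in $\mathcal S$ depends only on $Ax$. If $A^2=0$, then $P$ does not depend on $x$, and $P(x,\underline0)\ge\gamma(\mathcal W)^N$. For fixed $N$ and small noise, the plant then recovers however large $\omega$ is.

We do not settle the case $\omega=1$, or whether one copy always suffices in Theorem 2. Monte Carlo error is not modeled. Our results also concern the Gaussian probability (2). The truncated probability is zero for all inputs at distant states and does not select an input there.

## VII. Conclusion

Minimizing a Gaussian violation probability at every step does not by itself restore safety. With correlated predictions, and under the hypotheses of Corollary 1, recovery at small noise for all actuators holds below numerical radius one and fails above it. A longer horizon does not move this threshold. The decoupled model avoids it and gives geometric recovery at small noise for every stable plant.

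## Appendix A: Proof of Lemma 2

Fix $u\in\mathcal U$, and write $z=Ax+Bu$ and $z^*=Ax+Bu_0^*$. By Definition 1, there is a nominal trajectory in $\mathcal K$ with $q_1=\Pi z$ and $q_{k+1}=Aq_k+Bu_k^q$. For $k\ge1$, put $\lambda_k=\min\{1,k/M\}$ and
$$\tilde y_k=\lambda_ky_k+(1-\lambda_k)q_k,\qquad\tilde u_k=\lambda_ku_k^*+(1-\lambda_k)u_k^q .$$
Set $\tilde u_0=u$. The sequence $\underline{\tilde u}$ is admissible. The affine map $\underline y\mapsto\underline{\tilde y}$ sends $\mathcal K^N$ injectively into itself. Its determinant is at least $(M!/M^M)^n\ge e^{-nM}$.

We compare the exponents in (3). For the first term,
$$|\tilde y_1-z|\le d(z)+D/M\le d(z)+1,\qquad|y_1-z^*|\ge d(z^*).$$
For $k\ge1$, let $v_k=y_{k+1}-Ay_k-Bu_k^*$. Then
$$\tilde y_{k+1}-A\tilde y_k-B\tilde u_k=\lambda_kv_k+(\lambda_{k+1}-\lambda_k)(y_{k+1}-q_{k+1}).$$
For $k\ge M$, this equals $v_k$. For $k<M$, convexity bounds its squared norm by
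$$\lambda_k|v_k|^2+\frac{(D/M)^2}{1-\lambda_k}\le|v_k|^2+\frac{M}{M-k}.$$
The additional terms sum to at most $M(1+\log M)$. Changing variables in (3) gives
$$P(x,\underline{\tilde u})\ge P(x,\underline u^*)\exp\Big(-nM-\tfrac12\big[(d(z)+1)^2-d(z^*)^2+M(1+\log M)\big]\Big).$$
Since $\underline u^*$ is optimal and $P>0$, we obtain $d(z^*)^2\le(d(z)+1)^2+M(2n+1+\log M)$. Taking square roots proves the claim. ∎

## Appendix B: Proof of Theorem 1

We first collect tools that also serve in Appendix D. For all vectors $z,y$ and all $s>0$,
$$\gamma(\mathcal K-z)\le e^{-d(z)^2/2},\qquad\gamma(\mathbb B_s-y)\ge e^{-|y|^2/2}\gamma(\mathbb B_s),\qquad1-\gamma(\mathbb B_s)\le2^{n/2}e^{-s^2/4}. \tag{6}$$
The first bound follows from a separating half-space, the second from symmetry and Jensen's inequality, and the third from Markov's inequality for $e^{|v|^2/4}$.

By Definition 1, every $\xi\in\mathcal K$ has an *interior plan*. This is an admissible input sequence whose nominal states from $\xi$ satisfy $q_k+\mathbb B_\rho\subseteq\mathcal K$ for all $k\ge1$.

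**Lemma 3.** Let $1<\beta\le5/4$ and $\mathbb E|w_t|^2\le2n$. Suppose that:

(i) if $x_t\notin\mathcal S$ and $d(x_t)\le\rho/4$, then $\Pr(x_{t+1}\notin\mathcal K\mid x_t)\le1/8$;

(ii) along every trajectory and for every finite $T\le\tau$,
$$\sum_{t<T}\beta^{2t}d(x_t)^2\le C_1\Big(d(x_0)^2+\sum_{t<T}\beta^{2t}(1+|w_t|^2)\Big).$$

If $\rho^2\ge384\,C_1n$, then $\Pr(\tau>t)\le(2+64\,C_1d(x_0)^2/\rho^2)\,\beta^{-2t}$.

*Proof.* Let $H_T=\sum_{t<T}\beta^{2t}\Pr(\tau>t)$. By (i), the inclusion $\mathcal K\subseteq\mathcal S$, and Markov's inequality,
$$\Pr(\tau>t+1)\le\tfrac18\Pr(\tau>t)+16\rho^{-2}\,\mathbb E\big[1_{\tau>t}\,d(x_t)^2\big].$$
Apply (ii) at $\min\{T,\tau\}$. Since $\{\tau>t\}$ is independent of $w_t$ and $\beta^2\le2$,
$$H_T\le1+\tfrac14H_T+32\,C_1\rho^{-2}\big(d(x_0)^2+3nH_T\big).$$
Thus $H_T\le2+64\,C_1d(x_0)^2/\rho^2$ for every $T$. ∎

For Theorem 1 we use the bound $\|A^k\|\le2\omega^k$. It combines Berger's power inequality with the fact that the norm is at most twice the numerical radius [14]. Hence innovations of norm at most $s(1-\omega)/2$ produce prediction errors of norm at most $s$. Put
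$$\beta=1+\frac{1-\omega}4,\qquad\lambda=\frac{1-\beta\omega}5\in\Big(0,\frac15\Big],\qquad\varepsilon=-2N\log\gamma\big(\mathbb B_{\lambda\rho(1-\omega)/2}\big).$$

*Step 1: A one-step inequality.* Let $x$ be arbitrary, let $z=Ax+Bu_0^*$ and $r=z-\Pi z$, and let $\xi\in\mathcal K$. We claim
$$|r|\le|y|+\eta,\qquad y=(1-\lambda)r+\lambda A(x-\xi). \tag{7}$$
This holds with $\eta=\sqrt\varepsilon$, and for bounded $\mathcal K$ also with $\eta=\Delta(D)$.

Take an interior plan from $\xi$, with nominal states $q_k$. Take a second sequence that begins with $u_0^*$ and continues with inputs that keep a nominal trajectory $p_k$ with $p_1=\Pi z$ in $\mathcal K$. Mix the two sequences with weights $\lambda$ and $1-\lambda$. The points $g_k=\lambda q_k+(1-\lambda)p_k$ satisfy $g_k+\mathbb B_{\lambda\rho}\subseteq\mathcal K$. Applied from $x$, the mixed sequence has nominal states $g_k+A^{k-1}y$.

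The mixed sequence therefore succeeds if $y+v_0,v_1,\dots,v_{N-1}$ all have norm at most $\lambda\rho(1-\omega)/2$. By (6) and optimality,
$$e^{-(|y|^2+\varepsilon)/2}\le P(x,\underline u^*)\le\gamma(\mathcal K-z)\le e^{-|r|^2/2}.$$
This gives (7) with $\eta=\sqrt\varepsilon$. Since $d(g_1+y)\le|y|$, Lemma 2 gives it with $\eta=\Delta(D)$.

*Step 2: Summation over time.* Let $z_0=x_0$, $z_{t+1}=Ax_t+Bu_t$, $r_t=z_t-\Pi z_t$, and $w_{-1}=0$. For $t<\tau$, use (7) with $x=x_t$ and $\xi=\Pi z_t$, so that $x-\xi=r_t+w_{t-1}$. Since $\lambda\|A\|\le1$,
$$|r_{t+1}|\le|(1-\lambda)r_{t+1}+\lambda Ar_t|+|w_{t-1}|+\eta. \tag{8}$$

Fix a finite $T\le\tau$ and $b\in\{1,\beta\}$. Set $a_t=b^tr_t$ for $0\le t\le T$ and $a_t=0$ otherwise. Define $(\mathcal Aa)_{t+1}=bAa_t$. With $\hat a(\phi)=\sum_ta_te^{it\phi}$, Parseval's identity gives
$$\langle a,\mathcal Aa\rangle_{\ell^2}=\frac b{2\pi}\int_0^{2\pi}e^{i\phi}\,\hat a^{\mathsf H}A\hat a\,d\phi\le\beta\omega\|a\|_{\ell^2}^2 .$$
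Also $\|\mathcal A\|\le2\beta\omega\le2$. Therefore
$$\|(1-\lambda)a+\lambda\mathcal Aa\|_{\ell^2}^2\le\big(1-2\lambda(1-\beta\omega)+5\lambda^2\big)\|a\|_{\ell^2}^2\le(1-2\lambda^2)^2\|a\|_{\ell^2}^2 .$$
Multiplying (8) by $b^{t+1}$ and using the triangle inequality in $\ell^2$ yields
$$2\lambda^2\|a\|_{\ell^2}\le d(x_0)+\Big(\sum_{t<T}b^{2t+2}(|w_{t-1}|+\eta)^2\Big)^{1/2}.$$
Hence, with $C_2$ depending only on $\omega$,
$$\sum_{t\le T}b^{2t}|r_t|^2\le C_2\Big(d(x_0)^2+\sum_{t<T}b^{2t}(\eta^2+|w_t|^2)\Big). \tag{9}$$

*Step 3: Part (a).* For large $C$, (6) gives $\varepsilon\le1/8$ and $\gamma(\mathcal W)\ge1/2$. In particular, $\mathbb E|w_t|^2\le2n$. Since $d(x_t)\le|r_t|+|w_{t-1}|$, inequality (9) with $b=\beta$ and $\eta=\sqrt\varepsilon$ gives (ii).

If $d(x)\le\rho/4$, apply from $x$ an interior plan of $\Pi x$. Its nominal states are within $\rho/2$ of the $q_k$, so it succeeds whenever all $|v_k|\le\rho(1-\omega)/4$. The optimal nominal successor $z$ thus satisfies $\gamma(\mathcal K-z)\ge P(x,\underline u^*)\ge e^{-\varepsilon/2}$. Conditioning on $\mathcal W$ at most doubles the failure probability, which is then at most $\varepsilon$. This is (i), and Lemma 3 proves (4).

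*Step 4: Part (b).* Write $\Delta=\Delta(D)$. Since $A$ is stable and $\mathcal U,\mathcal W$ are bounded, there is a deterministic $\bar d$ with $d(x_t)\le\bar d$ for all $t$. Choose $T\ge1$ with $\bar d^{\,2}\le T\Delta^2$.

With a fixed positive probability, $|w_t|\le\Delta$ for all $t<T$. On this event, either $\tau<T$, or (9) with $b=1$ and $\eta=\Delta$ gives $|r_t|^2\le3C_2\Delta^2$ for some $1\le t\le T$. For large $C$, this means $|r_t|\le\rho/2$.

The vector $r_t$ is determined before $w_{t-1}$ is drawn. The target contains a ball of radius $\rho$. If $|r_t|\le\rho/2$, shrinking this ball towards $\Pi z_t$ by the factor $\rho/(2D)$ gives a ball of radius $\rho^2/(2D)$ inside $\mathcal K\cap(z_t+\mathbb B_\rho)$. The density of $w_{t-1}$ is bounded below on $\mathbb B_\rho$. So, at the first such $t$, the conditional probability of $x_t\in\mathcal K$ is at least a positive constant.

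Hence $\Pr(\tau\le T)$ is bounded below by a positive constant. The same bound applies conditionally to each later block of $T$ steps, so $\tau<\infty$ almost surely. ∎

## Appendix C: Proof of Theorem 2

*Step 1: Reduction to a periodic orbit.* In this step, $A$ denotes the matrix of the system being controlled. Suppose we have $B$, $\mathcal U_0$, a compact convex set $\mathcal K_0\ni0$, and a periodic solution of $\bar x_{t+1}=A\bar x_t+B\bar u_t$. Let $\bar r_t$ be $\bar x_t$ minus its projection onto $\mathcal K_0$. Assume:

- **(P1)** $\bar r_t\ne0$, and $\bar u_t$ is the unique minimizer of $u\mapsto\langle\bar r_{t+1},Bu\rangle$ over $\mathcal U_0$.
- **(P2)** For $\mathcal U=R\,\mathcal U_0$, the Hausdorff distance between $\mathcal K$ and $R\mathcal K_0$ is at most a constant $h$ that is independent of $R$ and $N$.

We show that (5) follows. The function $f=\operatorname{dist}(\cdot,\mathcal K_0)$ is convex and continuously differentiable outside $\mathcal K_0$. Its gradient at $\bar x_t$ is $\bar r_t/|\bar r_t|$. A linear function with a unique minimizer on a polytope grows at least linearly away from that minimizer. By (P1), periodicity, and continuity of the gradient, there are $c_1,c_2>0$ such that $|x-\bar x_t|\le c_2$ implies
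$$f(x)\ge c_1,\qquad f(Ax+B\bar u_t)\ge c_1,\qquad f(Ax+Bu)\ge f(Ax+B\bar u_t)+c_1|u-\bar u_t| \tag{10}$$
for all $u\in\mathcal U_0$.

Now let $|x-R\bar x_t|\le c_2R$, and scale (10) by $R$. Since $0\in\mathcal K_0$, the state $x$ and all its nominal successors have norm at least $c_1R$. For large $R$, it follows that $\operatorname{dist}(x,\mathcal X)\ge c_1R/2$ and $x\notin\mathcal S$. The probabilistic case is therefore active.

By (P2), we have $|d(y)-Rf(y/R)|\le h$ for all $y$, and $D=O(R)$. Lemma 2 and (10) give
$$|u_0^*-R\bar u_t|\le\frac{2h+\Delta(D)}{c_1}=O(\sqrt{R\log R}),$$
uniformly in $N$. For the covariance $\sigma^2\Sigma$, the term $\Delta(D)$ becomes $\sigma\Delta(D/\sigma)$. This obeys the same bound uniformly in $\sigma\le1$, because $\sigma\log(1/\sigma)\le1$.

As long as its norm is at most $c_2R$, the deviation $\tilde x_t=x_t-R\bar x_t$ thus satisfies $\tilde x_{t+1}=A\tilde x_t+O(\sqrt{R\log R})$. Let $\kappa=\sum_{k\ge0}\|A^k\|<\infty$ and $|\tilde x_0|\le c_2R/(2\kappa)$. For large $R$, induction gives
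$$|\tilde x_t|\le c_2R/2+O(\sqrt{R\log R})\le c_2R\qquad\text{for all }t.$$
This proves (5).

It remains to construct the orbits. From now on, $A$ is the matrix of one copy. We identify the state space of two copies with $\mathbb C^n$, on which $A$ acts complex-linearly, and use $\langle x,y\rangle=\operatorname{Re}x^{\mathsf H}y$. For a root of unity $\zeta$, let $\mathcal G$ be the finite group generated by $\zeta$ and $-1$.

*Step 2: Case (a).* The numerical range $\{\nu^{\mathsf H}A\nu:|\nu|=1\}$ is compact and convex [14]. If it lay in a line, $A$ would be normal, and $\omega$ would equal the spectral radius, which is less than one. So the numerical range is the closure of its interior, and it contains an open set outside the unit disk. Hence there are a unit vector $\nu$, a root of unity $\zeta$, and a real $\mu>0$ with $\nu^{\mathsf H}A\nu=(1+\mu)\zeta$. Set
$$\mathcal U_0=\operatorname{conv}\mathcal G\subset\mathbb C,\quad Bu=u(\zeta I-A)\nu,\quad\mathcal K_0=\{0\},\quad\bar x_t=\zeta^t\nu,\quad\bar u_t=\zeta^t .$$
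This is a periodic solution, and $\langle\bar r_{t+1},Bu\rangle=-\mu\operatorname{Re}(\zeta^{-t}u)$. Thus (P1) holds. Property (P2) follows from $\mathcal K\subseteq\mathcal X$.

*Step 3: Case (b).* Here the target grows with the input set, so the two must be designed together. By the hypothesis on the minimal polynomial, the functionals $\nu^{\mathsf H},\nu^{\mathsf H}A,\nu^{\mathsf H}A^2$ are linearly independent for a dense set of $\nu$. Since $\omega>1$, we can choose such a unit vector and a root of unity $\zeta$ with
$$\nu^{\mathsf H}F\nu=1+\mu,\qquad\operatorname{Re}\mu>0,\qquad\text{where }F=\zeta^{-1}A .$$
Choose a real $L>0$ so large that $|L-\mu|<L$. By independence, there is $\delta\in\mathbb C^n$ with
$$\nu^{\mathsf H}\delta=0,\qquad\nu^{\mathsf H}F\delta=-\mu,\qquad\nu^{\mathsf H}F^2\delta=L+1-\nu^{\mathsf H}F^2\nu .$$
Put $\xi=F(\nu+\delta)-\nu$ and $s=\xi-\delta$. Substitution gives
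$$\nu^{\mathsf H}\xi=\nu^{\mathsf H}s=0,\qquad\nu^{\mathsf H}Fs=L,\qquad\nu^{\mathsf H}F\xi=L-\mu. \tag{11}$$
Define
$$\mathcal U_0=\operatorname{conv}\{(g,0),(0,g):g\in\mathcal G\}\subset\mathbb C^2,\qquad B(u',u'')=-A(u's+u''\xi),$$
$$\mathcal K_0=-A^{-1}B\,\mathcal U_0=\operatorname{conv}\{gs,\,g\xi:g\in\mathcal G\}.$$

Let $\bar x_t=\zeta^t(\xi+\nu)$ and $\bar u_t=(\zeta^t,0)$. Then $A\bar x_t+B\bar u_t=\zeta^{t+1}F(\nu+\delta)=\bar x_{t+1}$. By (11), $\mathcal K_0$ is orthogonal to all complex multiples of $\nu$. It contains $\zeta^t\xi$, so $\bar r_t=\zeta^t\nu$. Again by (11),
$$\langle\bar r_{t+1},B(u',u'')\rangle=-\operatorname{Re}\big[\zeta^{-t}\big(Lu'+(L-\mu)u''\big)\big].$$
Since $|L-\mu|<L$, the unique minimizer is $(\zeta^t,0)$. This is (P1).

From $x\in R\mathcal K_0$, one input cancels $Ax$, and zero inputs then keep the state in $\mathcal X_{\rm f}$. Conversely, every $x\in\mathcal S$ has a nominal successor in $\mathcal X$. Therefore
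$$R\mathcal K_0\subseteq\mathcal S\subseteq R\mathcal K_0+A^{-1}\mathcal X$$
for every $N$, which gives (P2).

If $|\nu^\top A\nu|>1$ for a real unit vector, both constructions work over $\mathbb R$ with $\zeta=\pm1$. They then use one copy and half as many inputs. ∎

## Appendix D: Proof of Theorem 3

We use coordinates with $\Sigma_x=I$, so that $\|A\|=\alpha$ and $\Sigma\preceq I$. Constants denoted by $C$ depend only on $\alpha$. Let
$$\ell(m)=-\log\gamma(\mathcal K-m),\qquad V(x)=\min_{\underline u\in\mathcal U^N}\sum_{k=1}^N\ell(m_k).$$
The controller attains this minimum. Put $\mu=\alpha^2$ and $\varepsilon=-N\log\gamma(\mathbb B_{\rho/2})$. By (6), we may assume $\varepsilon\le1/32$. An $\mathcal N(0,\Sigma)$ vector then lies in $\mathcal W$ with probability at least $1/2$, so $\mathbb E|w_t|^2\le2n$.

*Step 1: Nominal decrease.* By (6), $\ell(m)\ge d(m)^2/2$. Moreover, $\ell(q+y)\le|y|^2/2+\varepsilon/N$ whenever $q+\mathbb B_{\rho/2}\subseteq\mathcal K$. An interior plan of $\Pi m$ therefore shows that $V(m)\le C\,d(m)^2+\varepsilon$. It also provides $u\in\mathcal U$ with
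$$\tilde\ell(Am+Bu)\le\mu\,\tilde\ell(m),\qquad\text{where }\tilde\ell=\ell-\frac{\varepsilon}{N(1-\mu)} . \tag{12}$$

We now follow the argument of [13]. It does not require $\tilde\ell\ge0$. Along an optimal trajectory, let $s_k=\sum_{j=k}^N\tilde\ell(m_j)$, with $s_{N+1}=0$. Let $g_j=\sum_{i=0}^{j-1}\mu^i$, with $g_0=0$. Optimality of the tails and (12) give $s_k\le g_{N-k+1}\tilde\ell(m_k)$. Hence
$$s_{k+1}\le\frac{\mu\,g_{N-k}}{g_{N-k+1}}\,s_k .$$
It follows that $s_2\le\mu g_{N-1}s_1/g_N$ and $s_N\le\mu^{N-1}s_1/g_N$. The shifted sequence, completed by (12), has $\tilde\ell$-cost at most $s_2+\mu s_N\le\mu s_1$. In terms of $V$, this reads
$$V(m_1)\le\mu V(x)+\varepsilon. \tag{13}$$

*Step 2: Disturbances.* Let $\bar v$ be the mean of $\gamma$ conditioned on $\mathcal K-m$. Jensen's inequality gives
$$\ell(m+y)\le\ell(m)-\langle y,\bar v\rangle+|y|^2/2 .$$
Taking $y=\bar v$ and using $\ell\ge0$ shows $|\bar v|^2\le2\ell(m)$. Hence $\sqrt{2\ell}$ is 1-Lipschitz. By Minkowski's inequality, $\sqrt{2V}$ is Lipschitz with constant $\alpha/\sqrt{1-\alpha^2}$.

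Combining this with (13), we obtain for $t<\tau$
$$V(x_{t+1})\le\frac{1+\mu}2V(x_t)+C(1+|w_t|^2),\qquad d(x_{t+1})\le\sqrt{2V(x_t)}+|w_t| .$$
Choose $\beta\in(1,5/4]$ with $\beta^2(1+\mu)/2<1$. Summing with weights $\beta^{2t}$ and using $V(x_0)\le C\,d(x_0)^2+\varepsilon$ gives condition (ii) of Lemma 3.

*Step 3: Entry into the target.* If $d(x)\le\rho/4$, an interior plan of $\Pi x$ gives $V(x)\le\varepsilon$. The optimal $m_1$ then satisfies $1-\gamma(\mathcal K-m_1)\le\varepsilon$.

Write a standard Gaussian vector as $v+v'$, with independent $v\sim\mathcal N(0,\Sigma)$ and $v'\sim\mathcal N(0,I-\Sigma)$. If $m_1+v\notin\mathcal K$, then by convexity at least one of $m_1+v\pm v'$ lies outside $\mathcal K$. Hence $\Pr(m_1+v\notin\mathcal K)\le2\varepsilon$. After conditioning on $v\in\mathcal W$, this probability is at most $4\varepsilon\le1/8$. This is condition (i), and Lemma 3 completes the proof. ∎
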